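\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate,framed,fullpage,float,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\inflow}{in}

\title{\Large A Short Proof of the $O(mn)$ Max-Flow Bound for Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm, built on a push-relabel procedure, that finds a maximum flow in a
network with $n$ vertices, $m$ arcs and integer capacities of any size in $O(n+m^2)$ unit-cost
operations. When $m=O(n)$ this is $O(mn)$, the bound first proved by Orlin (STOC '13) and stated for a
push-relabel algorithm by Mehta (2013).

Our contribution is the proof, which is short and self-contained. It needs no dynamic trees, no dynamic
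transitive closure, and no other max-flow algorithm as a subroutine. We remove the capacities, scale
the resulting vertex supplies, and build compact networks by eliminating vertices in topological order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse networks were the last case in which the maximum flow problem was shown to be solvable in
$O(mn)$ time. Refining the push-relabel method of Goldberg and Tarjan \cite{gt88}, King, Rao and Tarjan
\cite{krt94} reached this bound for $m=\Omega(n^{1+\varepsilon})$. Orlin \cite{orlin13} covered the
remaining densities, and even obtained $O(n^2/\log n)$ for $m=O(n)$. Mehta \cite{mehta13} then combined
Orlin's compact networks with excess scaling \cite{ao89} and dynamic trees \cite{st83}. The main theorem
of that paper asserts a push-relabel algorithm that takes $O(mn+m^{3/2}\log n)=O(mn)$ time on networks
of bounded degree, and hence $O(mn)$ time whenever $m=O(n)$.

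The proofs of this bound that we know all use substantial machinery. Orlin's calls on the Goldberg--Rao
algorithm \cite{gr98}, dynamic trees, and incremental transitive closure \cite{ital86}. The more general
framework of Dadush, Orlin, Sidford and V\'egh \cite{dosv25} (see also \cite{kp26}) uses a fast
approximate max-flow solver and an incremental transitive cover structure. The push-relabel algorithm of
Orlin and Gong \cite{og19} avoids dynamic trees, but its bound for $m=O(n)$ is
$O(n^2\log n/\log\log n)$.

\paragraph*{Our contribution}
We prove the following theorem, assuming only textbook graph searching and flow decomposition.

\begin{thm}\label{thm:main}
In a network with $n$ vertices, $m\ge1$ arcs and nonnegative integer capacities, an integral maximum flow
can be found deterministically in $O(n+m^2)$ time, whatever the size of the capacities. In particular,
the time is $O(mn)$ when $m=O(n)$, which includes all networks of bounded degree.
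\end{thm}

The model is that of \cite{mehta13}: comparisons and arithmetic, including rounding up to a power of two,
have unit cost. Our numbers have $O(\log(mU))$ bits, where $U\geq 2$ bounds the capacities.

Every scaling phase is run by a push-relabel procedure. It moves one unit of excess at a time, so it
belongs to the depth-first end of that family, next to the distance-directed algorithms of \cite{ao91}.
The few units that it does not handle are pushed after a global relabeling each.

\paragraph*{Our approach}
A standard transformation replaces the capacities by supplies at the vertices. We reveal the supplies one
bit per phase, and group the phases into \emph{rounds} of $O(\log m)$. A round starts by contracting the
arcs that carry very large flow. After this no supply is much larger than the current scale. Since the
supply of a vertex does not change until the vertex is merged, its rounded supply is nonzero in at most
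two rounds. It is therefore enough to run a round with $k$ such vertices in $O(km)$ time.

Three things keep the argument short. First, we need not sort arcs into classes or follow them over time,
because the count above concerns only the supplies. Second, the contracted network is acyclic and flow is
exactly conserved at all other inner vertices. These can be eliminated one by one, from scratch in each
round, and this single operation replaces both transitive closure and capacity transfer. Third, $k$ graph
searches per phase would be too slow by only a logarithmic factor, and a few static shortcuts save that
factor without dynamic trees.

Most ingredients have earlier sources. Scaling the supplies is due to Edmonds and Karp \cite{ek72}, and
combining it with contraction in an uncapacitated network to Orlin \cite{orlin93}. Compact networks, and
the plan of compacting only when few vertices matter and charging the work to those vertices, come from
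\cite{orlin13}, the closest earlier work. The auxiliary arcs of Section \ref{sec:prelim} appear in
\cite{og19,dosv25}. Lemma \ref{lem:route} and the batches of Section \ref{sec:push} adapt ideas of
Goldberg and Rao \cite{gr98}, whose two cut estimates go back to Karzanov and to Even and Tarjan
\cite{et75}. Our shortcuts serve the purpose of the path fragments of Galil and Naamad \cite{gn80}.

\paragraph*{Major Results}
Let $N=O(m)$ bound the size of the transformed network. The running time comes from three bounds.
\begin{enumerate}[(1)]
\item A compact network on $k$ vertices is built, and later undone, in $O(kN)$ time
(Lemma \ref{lem:compact}).
\item A phase costs $O(kN/\log N)$, on the compact network if $k$ is small and without compaction if $k$
is large (Theorem \ref{thm:phase} and Lemma \ref{lem:time}).
\item The values of $k$ sum to $O(N)$ over all rounds (Lemma \ref{lem:count}).
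\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}
An \emph{uncapacitated network} $H$ is a loopless directed multigraph with distinct vertices $s$ and $t$.
All other vertices are \emph{inner}, and each inner vertex $v$ is required to have \emph{auxiliary} arcs
$(v,s)$ and $(t,v)$. A \emph{flow} in $H$ is any assignment $x$ of nonnegative integers to the arcs. Let
$\partial x(v)$ be the flow out of $v$ minus the flow into $v$. Given integer \emph{supplies} $b$ on the
inner vertices, we call $x$ a \emph{$b$-flow} if $\partial x(v)=b(v)$ for every inner $v$.

A \emph{closed cut} is a vertex set $S$ such that $s\in S$, $t\notin S$, and no arc leaves $S$. The flow
entering a closed cut is
\begin{equation}\label{eq:cut}
\inflow_x(S)=-\sum_{v\in S}\partial x(v).
\end{equation}
Let $\gap(x)$ be the minimum of $\inflow_x(S)$ over all closed cuts. We call $x$ \emph{optimal} if
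$\gap(x)=0$. In the \emph{residual network}, any amount may be pushed \emph{forward} along an arc $e$,
which raises $x(e)$, and up to $x(e)$ may be pushed \emph{backward}, which lowers it.

Appendix \ref{app:reduce} reduces the maximum flow problem to that of finding an optimal $b$-flow.

\subsection{Scaling}
For $\Delta\in\{1,2,4,\dots\}$, let $b_\Delta$ be obtained by rounding each entry of $b$ toward zero to a
multiple of $\Delta$. The next lemma lets us pass from one rounding to another.

\begin{lem}\label{lem:basic}
Let $x$ be a $b$-flow.
\begin{enumerate}[\upshape(a)]
\item For any supplies $b'$, we obtain a $b'$-flow by adding $|b'(v)-b(v)|$ to one auxiliary arc of each
inner vertex $v$. The gap grows by at most $\|b'-b\|_1$.
\item If $\gap(x)\le F$, then $F+1$ graph searches suffice to turn $x$ into an optimal $b$-flow. The flow
on each arc changes by at most $F$.
\end{enumerate}
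\end{lem}
\begin{proof}
For (a), use $(v,s)$ if $b'(v)>b(v)$, and $(t,v)$ otherwise. For (b), label the vertices by their residual
distance to $t$ (a \emph{global relabeling}), push one unit from $s$ down the labels to $t$, and repeat.
By \eqref{eq:cut}, each unit lowers the gap by one. Once $s$ cannot reach $t$, the vertices that it can
reach form a closed cut with no inflow.
\end{proof}

When flows and supplies are multiples of $\Delta$, we may apply any of our lemmas \emph{in units of
$\Delta$}. The resulting flow again consists of multiples of $\Delta$.

\section{Abundant Arcs}\label{sec:abundant}

Let $R$ be a set of arcs, which we call \emph{abundant}. The \emph{clusters} of $R$ are the strongly
connected components of the graph formed by the arcs of $H$ and the reversals of the arcs of $R$.
Contracting the clusters, and dropping loops, leaves an acyclic graph. If the abundant arcs carry enough
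flow, we can work in that graph and restore the balance inside the clusters afterwards.

\begin{lem}[Routing Lemma]\label{lem:route}
Suppose that $x(e)\ge 2p$ for all $e\in R$. Let $g$ be an integer vector on the vertices such that, in
each cluster, its entries sum to zero and its positive entries sum to at most $p$. In linear time we can
find a flow $x'$ with $\partial x'=\partial x+g$ and $\|x'-x\|_\infty\le 2p$ that agrees with $x$ on all
arcs between clusters.
\end{lem}
\begin{proof}
In each cluster choose a root, a spanning tree directed toward it, and a spanning tree directed away from
it, using arcs and reversed abundant arcs. Along the first tree, send $g(v)$ to the root from each $v$
with $g(v)>0$. Along the second, send $-g(v)$ to each $v$ with $g(v)<0$. The load on a tree arc is a
subtree sum and is at most $p$. Only abundant arcs lose flow, so $x'\ge0$.
\end{proof}

\section{Compact Networks}\label{sec:compact}

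In an acyclic network we can remove the vertices at which flow is conserved.

\begin{lem}[Compaction Lemma]\label{lem:compact}
Let $H$ be acyclic, with at most $N$ vertices and at most $N$ arcs. Let $K$ be a set of $k$ vertices that
includes $s$ and $t$, and let $x$ be an optimal flow with $\partial x=0$ outside $K$.
\begin{enumerate}[\upshape(a)]
\item In $O(kN)$ time we can build an uncapacitated network $H_K$ on $K$ without parallel arcs, and an
optimal flow $y$ in it with $\partial y=\partial x$ on $K$.
\item Given any optimal flow $y'$ in $H_K$, in $O(kN)$ time we can find an optimal flow $x'$ in $H$ with
$\partial x'=\partial y'$ on $K$, with $\partial x'=0$ outside $K$, and with
$\|x'-x\|_\infty\le\|y'-y\|_1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Whenever there are parallel arcs, merge them and add their flows. Eliminate the vertices outside $K$
in topological order. To eliminate $v$, create a \emph{pseudoarc} $(u,w)$ for every pair of arcs $(u,v)$
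and $(v,w)$, and delete $v$. Assign flow to the new pseudoarcs greedily, so that those leaving $u$
together carry the flow of $(u,v)$ and those entering $w$ together carry the flow of $(v,w)$. This is
possible because flow is conserved at $v$.

When $v$ is eliminated, all its in-neighbors lie in $K$, since the other earlier vertices are gone. Thus
every pseudoarc has its tail in $K$, and $v$ has gained no out-neighbors. With a $k\times N$ table for the
arcs leaving vertices of $K$, the step costs $O(k)$ times the out-degree of $v$ in $H$. The total is
$O(kN)$.

Each step preserves reachability among the remaining vertices, and their values of $\partial$. So if $S$
is a closed cut of $H$ with no inflow, then $S\cap K$ is closed in $H_K$, and it has no inflow by
\eqref{eq:cut}.

(b) Start from $y'$ and undo the steps in reverse order. To undo a merge, divide the change in the flow of
the merged arc into changes of the same sign on its parts, keeping each part nonnegative. To undo the
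elimination of $v$, move the flow of each pseudoarc $(u,w)$ created there onto $(u,v)$ and $(v,w)$. This
gives a flow $x'$ with the stated $\partial x'$.

At every stage, the new flow minus the old one is a real linear combination of directed paths whose
coefficients have absolute sum at most $\|y'-y\|_1$. This holds initially, with one-arc paths. Undoing a
merge shares the change among the parts in nonnegative proportions, and we split every path through the
merged arc in those proportions. Undoing an elimination only lengthens paths. By acyclicity no path
repeats an arc, and the bound on $\|x'-x\|_\infty$ follows.

Finally, let $S$ be a closed cut of $H_K$ with $\inflow_{y'}(S)=0$. The set $S'$ of vertices reachable
from $S$ in $H$ satisfies $S'\cap K=S$. It is therefore a closed cut, and $\inflow_{x'}(S')=0$ by
\eqref{eq:cut}.
\end{proof}

\section{Pushes and Labelings}\label{sec:push}

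We now speed up Lemma \ref{lem:basic}(b). In this section $H$ has at most $\nu$ vertices and at most $\mu$
arcs, where $\nu\le\mu$. Fix an integer $L\ge1$, to be chosen later, and put $\theta=L^3$.

\subsection{Discharging a Batch}
Every vertex has an integer label $d(v)\ge0$, with $d(t)=0$. The \emph{rise} of an arc $(u,v)$ is
$d(v)-d(u)$.

\begin{cond}[Validity]
No arc has negative rise. Arcs of rise $1$ carry less than $3\theta$, and arcs of larger rise carry
nothing.
\end{cond}

Flow is sent in \emph{batches} of at most $\theta$ units. At the start of a batch, the arcs of rise $0$
that carry at least $2\theta$ are declared abundant. Valid labels are then constant on each cluster. A
residual arc between two clusters is \emph{admissible} for the batch if, at its start, it runs forward
along an arc of rise $0$ or backward along an arc of rise $1$. The admissible arcs form an acyclic graph
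on the clusters, since backward arcs lower the label while forward arcs preserve it and form no cycle.

\begin{figure}[H]
\begin{framed}
\begin{alg}Sending one batch from $s$ to $t$.\end{alg}
\noindent\textbf{Procedure} \emph{batch}$(H,x,d)$
\begin{enumerate}[1.]
\item Number the clusters in a topological order of the admissible graph. Whenever a path of forward
admissible arcs leads from $C$ to $C'$, and their numbers differ by at most $L$, add an uncapacitated
\emph{shortcut} $(C,C')$ and record one such path.
\item Until $\theta$ units have reached the cluster of $t$, place a unit of excess on the cluster of $s$
and move it as follows. While it is on a cluster $C$ not containing $t$:

\textbf{Push.} Consider the admissible arcs and shortcuts out of $C$ that still have residual capacity and
whose heads have not been relabeled in this batch. If there are any, push the unit along one whose head
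has the largest number.

\textbf{Relabel.} Otherwise, add $1$ to the labels in $C$. If $s\in C$, withdraw the unit and go to
Step 3. If not, push the unit back along the arc by which it first entered $C$.
\item Move the flow of each shortcut onto its recorded path, and restore the balance inside the clusters
by Lemma \ref{lem:route}.
\end{enumerate}
\end{framed}
\end{figure}

The arcs along which a unit has been pushed, and not pushed back, form its \emph{trail}. With its
shortcuts expanded, a trail is a path in the admissible graph, so it visits no cluster twice.

\subsection{Validity of the Labels}
\begin{lem}\label{lem:valid}
Let $x$ be a $b$-flow with valid labels. A batch that delivers $p$ units produces a $b$-flow with valid
labels, lowers the gap by $p$, and changes the flow on each arc by at most $2p$.
\end{lem}
\begin{proof}
In each cluster on its trail, a delivered unit must be carried from the vertex where it enters (or $s$) to
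the vertex where it leaves (or $t$). Since $p\le\theta$, Lemma \ref{lem:route} does this for all $p$
units. The net effect is to raise $\partial x(s)$ and lower $\partial x(t)$ by $p$. This proves everything
except validity.

When $C$ is relabeled, every admissible arc out of $C$ has a relabeled head or no residual capacity. This
stays true for the rest of the batch, because the current trail ends at $C$ and $C$ is not entered again.
In particular, no label grows by more than one. Arcs inside clusters keep rise $0$. Consider an arc
$(u,v)$ between clusters, according to its old rise.
\begin{itemize}
\item \emph{Rise $0$.} If $u$ is relabeled then so is $v$, so the new rise is $0$ or $1$. The arc was not
abundant and gains at most $\theta$, so it carries less than $3\theta$.
\item \emph{Rise $1$.} The flow does not increase. The rise becomes $2$ only if $v$ is relabeled and $u$
is not, and then the arc is empty.
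\item \emph{Rise at least $2$.} The arc stays empty and its rise stays positive. \qedhere
\end{itemize}
\end{proof}

\subsection{Bound on Pushes}
\begin{lem}\label{lem:batch}
A batch that starts with valid labels and $d(s)<h$, and delivers $p$ units, takes
$O(\mu L^2+p(\mu/L+h))$ time.
\end{lem}
\begin{proof}
To find the shortcuts, search from each cluster among the next $L$ clusters. Each arc is examined by at
most $L+1$ searches. There are at most $\nu L$ shortcuts, each standing for at most $L$ arcs. So Steps 1
and 3 take $O(\mu L^2)$ time, including a bucket sort of the arcs out of each cluster by their heads. An
arc found unusable in Step 2 remains so, and hence each sorted list is scanned once. There are at most
$\nu$ relabels, and each undoes at most one push.

All other pushes lie on the trails of delivered units. Such a trail has $d(s)$ backward steps, so its
forward steps, shortcuts included, form at most $h$ runs. Two consecutive forward steps $C\to C'\to C''$
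advance the number by more than $L$. Otherwise the shortcut $(C,C'')$ would have been available, and
preferred to $(C,C')$. Hence the trail has at most $2\nu/L+2h$ steps.
\end{proof}

\begin{thm}[Cost of a Phase]\label{thm:phase}
Let $\Lambda=\mu^{1/2}$; if $H$ has no parallel arcs, we may take $\Lambda=\nu^{2/3}$ instead. Let $x$ be
a $b$-flow with $\gap(x)\le F$, where $\Lambda\le F\le\mu$. In $O(\mu F^{3/4}\Lambda^{1/4})$ time we can
turn $x$ into an optimal $b$-flow, changing the flow on each arc by at most $2F$.
\end{thm}
\begin{proof}
Start from $d=0$, which is valid, and run batches until $d(s)=h:=\lceil\Lambda\rceil$. At most $F$ units
are delivered, and each batch delivers $\theta$ units or raises $d(s)$. So there are at most $F/\theta+h$
batches.

Now let $V_i$ be the set of vertices with label $i$. By validity, $\{v:d(v)\ge i\}$ is a closed cut for
$1\le i\le h$. Its inflow is at most $3\theta$ times the number of arcs from $V_{i-1}$ to $V_i$. For some
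$i$ this number is at most $\mu/h$. Also, some $i$ has $|V_{i-1}|+|V_i|\le2\nu/h$, and without parallel
arcs the number is then at most $(\nu/h)^2$. For either choice of $\Lambda$, the gap is thus at most
$3\theta\Lambda$. We finish with Lemma \ref{lem:basic}(b).

At most $F$ units are sent in all, so no arc changes by more than $2F$. As $F\le\mu$, the time is
\[
O\bigl((F/\theta+h)\mu L^2+F(\mu/L+h)+\mu\theta\Lambda\bigr)=O\bigl(\mu F/L+\mu\Lambda L^3\bigr).
\]
Take $L=\lceil(F/\Lambda)^{1/4}\rceil$.
\end{proof}

\section{The Strongly-Polynomial Algorithm}\label{sec:poly}

Fix a power of two $N\ge32$ that bounds the numbers of vertices and arcs of the initial network. It stays
fixed throughout the recursion. The procedure below expects a power of two $\Delta$ and an optimal
$b_\Delta$-flow $x$ consisting of multiples of $\Delta$. A call with $\Delta>1$ is a \emph{round}.

\begin{figure}[H]
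\begin{framed}
\begin{alg}Finding an optimal $b$-flow.\end{alg}
\noindent\textbf{Procedure} \emph{solve}$(H,b,x,\Delta)$
\begin{enumerate}[1.]
\item If $\Delta=1$, return $x$.
\item Declare the arcs with $x(e)\ge N^5\Delta$ abundant, and contract the clusters to get $\bar H$. The
clusters of $s$ and $t$ become its $s$ and $t$. Let $\bar b$ give each other cluster the sum of its
supplies, and let $\bar x$ be the restriction of $x$ to $\bar H$.
\item Make $\bar x$ an optimal $\bar b_\Delta$-flow by Lemma \ref{lem:basic}(a) and (b), in units of
$\Delta$.
\item Let $P\ge1$ be the least power of two that exceeds every $|\bar b(v)|$. Put
\[
\Delta'=\min\{\Delta,P\},\qquad \Delta''=\max\{1,\Delta'/N^7\},\qquad
K=\{s,t\}\cup\{v:|\bar b(v)|\ge\Delta''\}.
\]
\item If $k:=|K|<N^{0.51}$, pass to the compact network on $K$ (Lemma \ref{lem:compact}, in units of
$\Delta''$).
\item For $\delta=\Delta'/2,\Delta'/4,\dots$, as long as $\delta\ge\Delta''$, run a \emph{phase}: make the
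current flow an optimal $\bar b_\delta$-flow by Lemma \ref{lem:basic}(a) and Theorem \ref{thm:phase}, in
units of $\delta$ and with $F=k$.
\item If the network was compacted, lift the flow back to $\bar H$. Call the flow $\bar x$ again.
\item Set $\bar x:={}$\emph{solve}$(\bar H,\bar b,\bar x,\Delta'')$.
\item Overwrite $x$ by $\bar x$ on the arcs between clusters, make it a $b$-flow by Lemma
\ref{lem:route}, and return it.
\end{enumerate}
\end{framed}
\end{figure}

\subsection{Correctness}
Contraction is safe because the flow never moves far from where it started.

\begin{lem}\label{lem:correct}
The procedure returns an optimal $b$-flow that differs from $x$ by at most $N^5\Delta$ on each arc.
\end{lem}
\begin{proof}
We use induction on $\Delta$. The case $\Delta=1$ holds because $b_1=b$.

\emph{Steps 2 and 3.} A closed cut with no inflow is left by no arc and by no reversed abundant arc, so it
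is a union of clusters. Hence $s$ and $t$ lie in different clusters, $\bar H$ is an acyclic uncapacitated
network, and $\bar x$ is optimal. For an inner vertex $C$ of $\bar H$ we have
$\partial\bar x(C)=\sum_{v\in C}b_\Delta(v)$. This equals $\bar b_\Delta(C)$ if $|C|=1$, and otherwise
differs from it by at most $(|C|+1)\Delta\le3(|C|-1)\Delta$. Let $j$ be the number of vertices lost in the
contraction. Then Step 3 pushes at most $3j$ units and changes each arc by at most $6N\Delta$.

\emph{Steps 4 to 7.} If $\Delta'<\Delta$, then $\bar b_\Delta$ and $\bar b_{\Delta'}$ are both zero. So in
any case $\bar x$ is an optimal $\bar b_{\Delta'}$-flow consisting of multiples of $\Delta'$. For
$\delta\ge\Delta''$ the vector $\bar b_\delta$ vanishes outside $K$, so Lemma \ref{lem:compact} applies.
Passing from $\bar b_{2\delta}$ to $\bar b_\delta$ changes at most $k$ supplies, each by $\delta$, and
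creates a gap of at most $k$ units. Theorem \ref{thm:phase} applies with
\begin{equation}\label{eq:param}
(\nu,\mu,\Lambda)=(k,k^2,k^{2/3})\ \text{ if } k<N^{0.51},\qquad
(\nu,\mu,\Lambda)=(N,N,N^{1/2})\ \text{ otherwise,}
\end{equation}
since $\Lambda\le k\le\mu$ in both cases. A phase changes each arc by at most $(2k+1)\delta$, so all
phases together change it by at most $3N\Delta$. The compact network has at most $N^2$ arcs. Thus, with or
without compaction, these steps change each arc of $\bar H$ by at most $3N^3\Delta$, and they produce a
proper input for Step 8.

\emph{Steps 8 and 9.} If $\Delta''=1$, the recursive call changes nothing. Otherwise, by induction, it
changes each arc by at most $N^5\Delta''\le\Delta$. Now $\bar x$ is an optimal $\bar b$-flow, and each arc
between clusters has changed by at most $(6N+3N^3+1)\Delta\le4N^3\Delta$.

After overwriting $x$, put $g(v)=b(v)-\partial x(v)$ for the inner vertices of $H$. Then
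\[
\sum_{v\text{ inner}}|g(v)|\le\|b-b_\Delta\|_1+2N\cdot4N^3\Delta\le9N^4\Delta=:p.
\]
On a cluster containing neither $s$ nor $t$, the vector $g$ sums to zero because $\bar x$ is a
$\bar b$-flow. Choose $g(s)$ and $g(t)$ so that it does on the other two clusters as well. In each cluster
the positive entries of $g$ sum to at most $p$. The abundant arcs are untouched so far, and
$2p\le N^5\Delta$. So Lemma \ref{lem:route} gives a $b$-flow within $N^5\Delta$ of the input. A closed cut
of $\bar H$ with no inflow expands to one of $H$, so this flow is optimal.
\end{proof}

\subsection{Running Time}
\begin{lem}\label{lem:count}
The values of $k$ sum to $O(N)$ over all rounds.
\end{lem}
\begin{proof}
In Step 2, every arc between clusters carries less than $N^5\Delta$. So every inner vertex $v$ of $\bar H$
has $|\bar b(v)|\le|\partial\bar x(v)|+N\Delta<N^7\Delta$. Since also $|\bar b(v)|<P$,
\begin{equation}\label{eq:window}
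|\bar b(v)|<N^7\Delta'.
\end{equation}
If $v\in K$, then $|\bar b(v)|\ge\Delta'/N^7$. From one round to the next, $\Delta'$ falls by a factor of
at least $N^7$. Two rounds later, $v$ would therefore violate \eqref{eq:window}, so by then it has been
merged into a larger cluster. Viewed as sets of initial vertices, the clusters of all rounds form a
laminar family, which has fewer than $2N$ members. Hence $\sum(k-2)\le4N$.

In every round but the last we have $\Delta'\ge2$, so some $v$ has
$|\bar b(v)|\ge P/2\ge\Delta'/2\ge\Delta''$. In these rounds $k\ge3$, and so $k\le3(k-2)$. The last round
has $k\le N$.
\end{proof}

\begin{lem}\label{lem:time}
The procedure runs in $O(N^2)$ time.
\end{lem}
\begin{proof}
By Theorem \ref{thm:phase} and \eqref{eq:param}, a phase costs
\[
O(k^{35/12})=O(kN^{0.9775})\ \text{ if }k<N^{0.51},\qquad
O(k^{3/4}N^{9/8})=O(kN^{0.9975})\ \text{ otherwise.}
\]
A round has at most $7\log_2N$ phases, so Step 6 takes $O(kN)$ time. So do Steps 5 and 7. Step 3 takes
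$O((j+1)N)$ time when $j$ vertices are lost in the contraction, and Steps 2, 4 and 9 take $O(N)$. Finally,
$\sum j\le N$, and $\sum k=O(N)$ by Lemma \ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Delete all loops, and all isolated vertices other than $s$ and $t$. Lemma \ref{lem:reduce} then gives a
network $H$ and supplies $b$ for which we may take $N=O(m)$. Let $\Delta$ be the least power of two
exceeding every $|b(v)|$. Then $b_\Delta=0$, and the zero flow is an optimal $b_\Delta$-flow. By Lemmas
\ref{lem:correct} and \ref{lem:time}, \emph{solve}$(H,b,0,\Delta)$ returns an optimal $b$-flow in $O(m^2)$
time. Lemma \ref{lem:reduce} converts it into an integral maximum flow within the same bound.
\end{proof}

\section{Conclusion}
Section \ref{sec:push} is used only to run a phase in $O(kN/\log N)$ time while changing each arc by at
most $2k$ units. A reader who wants only the time bound, and accepts the Goldberg--Rao algorithm as a
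subroutine as in \cite{orlin13}, can skip that section and run their algorithm on the residual network
with capacities truncated at $k$ units.

We do not recover Orlin's stronger bounds, namely $O(mn)$ for superlinear $m$ and $O(n^2/\log n)$ for
$m=O(n)$. For denser networks, the obstacle is that we rebuild each compact network at a cost of $O(m)$
per vertex of $K$, where only $O(n)$ could be afforded.

\appendix
\section{Transforming Capacities into Supplies}\label{app:reduce}

We use the standard device of turning each arc into a vertex; see \cite{amo93}.

\begin{lem}\label{lem:reduce}
Let $G=(V,A)$ be a loopless network with $n$ vertices, $m$ arcs, source $s$, sink $t$ and nonnegative
integer capacities $c$. In linear time we can build supplies $b$ and an uncapacitated network $H$ of size
$O(n+m)$ in which the zero flow is optimal. Any optimal $b$-flow in $H$ yields an integral maximum flow in
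$G$ in $O((n+m)^2)$ time.
\end{lem}
\begin{proof}
Let $H$ have vertex set $V\cup A$. Its arcs are $(a,u)$ and $(a,v)$ for each $a=(u,v)\in A$, together with
new auxiliary arcs for all inner vertices. No arc leaves $s$, so $\{s\}$ is a closed cut and the zero flow
is optimal. Let $x_0$ put $c(a)$ on $(a,u)$ for each $a=(u,v)$, and zero on all other arcs. Let
$b=\partial x_0$ on the inner vertices.

Let $x$ be a $b$-flow and $S$ a closed cut with $\inflow_x(S)=0$. The difference $x-x_0$ is a flow in the
residual network of $x_0$, and it is conserved at every inner vertex. By \eqref{eq:cut}, it sends
$\inflow_{x_0}(S)$ units from $s$ to $t$. Decompose it into simple $s$--$t$ paths and cycles with integer
weights, in $O((n+m)^2)$ time, and discard the cycles.

No path uses an auxiliary arc, since these enter $s$ or leave $t$. So a path can pass through a vertex
$a=(u,v)$ only as $u\to a\to v$, and at most $c(a)$ units do so. The paths therefore form a feasible flow
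in $G$ of value $\inflow_{x_0}(S)$.

If $a=(u,v)$ has $u\in S$ and $v\notin S$, then $a\notin S$ because $S$ is closed. The arc $(a,u)$ then
contributes $c(a)$ to $\inflow_{x_0}(S)$. Thus the value of our flow is at least the capacity of the cut
$S\cap V$ of $G$, and the flow is maximum.
\end{proof}

\end{document}
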